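\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue,hypertexnames=false]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{{\bf Remark}}

\newcommand{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cov}{\mathbf{cov}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\Fc}{\mathcal{F}}

\begin{document}

\title{{\bf A short proof of the normal approximation bound for sampled subgraph counts in a sparse Stochastic Block Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the main theorem of \citet{mc24}. The theorem bounds the error of normal approximation for subgraph counts estimated from a Bernoulli node sample of a sparse Stochastic Block Model (SBM), under induced or ego-centric network formation. The original proof classifies the overlaps among copies of the target subgraph and studies minimum vertex covers of their unions. We show that neither step is needed. A conditional first moment bound for a {\it single} copy controls every error term in Stein's method, and a {\it single} pivotal node supplies the lower bound on the variance. One argument serves both network formation approaches and all sparsity levels, and it yields the bound in the stronger Wasserstein distance. The only external results used are Harris' inequality and the standard estimate for the solution of Stein's equation.
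\end{abstract}

\section{Introduction}
\label{sec:intro}

When a large network can be observed only through a sample of its nodes, its subgraph counts have to be estimated, and interval statements about them require the distribution of the estimation error. The design based study of this problem goes back at least to \citet{frank78}. \citet{kw18} obtained minimax bounds under induced and neighborhood sampling, and \citet{bdm22} proved normal approximation results under induced sampling from a non-stochastic network (see \citet{dm26} for joint laws of sampled biclique counts). For fully observed random graphs, Stein's method has been a standard tool since \citet{bkr89} (cf. \citet{jlr00}, \citet{cccb25} and the survey by \citet{bfr26}).

\citet{mc24} combined the two sources of randomness. Their population network is an SBM on $N$ nodes with edge probabilities of order at most $N^{-\beta}$, and nodes are sampled with probability of order $N^{-\alpha}$. A pair of nodes is observed when both of its members are sampled ({\it induced} approach), or when at least one is sampled ({\it ego-centric} approach). Their Theorem 3.1 bounds the distance between the standardized estimation error and the normal law by an explicit power of $N$. The exponent involves $\alpha$, $\beta$, the edge densities of the target subgraph $H$ and, in the ego-centric case, its minimum vertex cover size $\tau(H)$.

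Their proof, the only one known to us, starts from the bound of \citet{bkr89}, which is a sum over triples of overlapping copies of $H$. In the ego-centric case, the chance of observing several copies together is governed by the minimum vertex cover size of their union. They therefore bound this size for unions of two and of three copies, and construct a union of two copies that attains the bound. They also find the exact order of the variance, by sorting pairs of copies according to the positions of the common nodes and the matching between these positions. This takes seven supplementary lemmas, with separate calculations for the two approaches.

\subsection{Overview of the proof}
\label{sec:overview}

Let $\rho$ be the least number of sampled nodes with which a copy of $H$ can be observed. It equals $|V(H)|$ in the induced case and $\tau(H)$ in the ego-centric case. Our estimates use only this number and the fact that sampling more nodes never hides a copy. There are two observations.

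\begin{enumerate}
\item[(a)] {\it Condition on everything inside a small set $U$ of nodes.} A copy with $t$ nodes in $U$ still needs $\rho-t$ sampled nodes outside $U$, as well as all its edges that do not lie inside $U$. This bounds its conditional probability of being observed, whatever has happened in $U$ (Lemma \ref{lem-cond}). The copies that gave rise to $U$ play no role, so the vertex covers of a union never have to be examined.

\item[(b)] {\it Let one node decide whether two copies are observed.} The variance is needed only from below, and all terms in its expansion are non-negative. We keep one type of overlapping pair, and for such a pair we keep one sampling configuration, in which a common node switches both copies on and off. This already gives the required order (Lemma \ref{lem-var}). No leading term has to be identified, and it does not matter whether the sampling probability tends to zero.
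\end{enumerate}

The two estimates are joined by a Stein bound (Lemma \ref{lem-stein}), which is not new. It is the argument of \citet{bkr89}, in the conditional form of \citet[Theorem 6.33]{jlr00}, and its hypothesis goes back to \citet{mik91}. Chapter 6 of \citet{jlr00} applies this scheme to Erd\H{o}s-R\'enyi graphs. We include the short proof, so that nothing is left inside a citation. Lower bounds on the covariance of increasing events in terms of pivotal coordinates are also a known idea (cf. \citet{tal96}), and (b) uses only its most elementary form. Our contribution is to show that (a) and (b) replace the whole combinatorial analysis of the sampled counts.

Section \ref{sec:model} sets up the model and the sampling scheme. Section \ref{sec:main} states the theorem and records what else the proof gives. The complete proof is in the Appendix.

\section{The population model and the node sampling scheme}
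\label{sec:model}

The setting and the numbering of the assumptions follow \citet{mc24}. Write $[N]=\{1,\ldots,N\}$ for the set of population nodes, and let $Y_{i,j}=Y_{j,i}$ be the indicator of an edge between distinct nodes $i$ and $j$.

\begin{enumerate}[label={(A.\arabic*)}]
\item\label{a1} The nodes are divided non-stochastically into a fixed number $K$ of classes. The variables $\{Y_{i,j}:i<j\}$ are independent, and $\pr(Y_{i,j}=1)=\pi_{N,k,k'}$ when $i$ and $j$ belong to classes $k$ and $k'$.

\item\label{a2} For each $k\in[K]$, the size $N_k$ of class $k$ satisfies $N_k/N\to\lambda_k>0$.

\item\label{a3} For some $\beta\geq0$, the limits $c_{k,k'}=\lim_{N\to\infty}N^\beta\pi_{N,k,k'}$ exist and are finite, and $c_{k,k}>0$ for at least one $k$.

\item\label{a4} The sampling indicators $W_1,\ldots,W_N$ are i.i.d. Bernoulli$(p_N)$ and independent of the network. Here $p_N=cN^{-\alpha}$ with $\alpha\geq0$ and $c>0$, and $c<1$ if $\alpha=0$.
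\end{enumerate}

We take $N$ large enough that $p_N<1$. The value of $Y_{i,j}$ is observed when $h_l(W_i,W_j)=1$, where $h_1(x,y)=xy$ in the induced case ($l=1$) and $h_2(x,y)=\max\{x,y\}$ in the ego-centric case ($l=2$). \citet{mc24} impose a few further restrictions, for instance that the $c_{k,k'}$ are not all equal, which we do not need.

\section{Theoretical results}
\label{sec:main}

Let $H$ be a fixed, simple, connected graph with vertex set $[R]$, $R\geq2$, and $T$ edges. For $0\leq t\leq R$, let $m(t)$ be the largest number of edges of $H$ spanned by $t$ vertices, so that $m(0)=m(1)=0$ and $m(R)=T$. A {\it vertex cover} of $H$ is a set of vertices meeting every edge, and $\tau(H)$ is the smallest size of such a set. Let $[N]_R$ be the set of vectors $\sbb=(s_1,\ldots,s_R)$ of distinct nodes. For $\sbb\in[N]_R$, put
\begin{equation}
Y_\sbb=\prod_{\{a,b\}\in E(H)}Y_{s_a,s_b}\quad\text{and}\quad I_{l,\sbb}=\prod_{\{a,b\}\in E(H)}h_l(W_{s_a},W_{s_b}).
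\end{equation}
The population count is $S_N(H)=\sum_\sbb Y_\sbb$ and the sample based count is $\widehat S_{N,l}(H)=\sum_\sbb I_{l,\sbb}Y_\sbb$. The probability $f_l=\E I_{l,\sbb}$ does not depend on $\sbb$. The standardized estimation error is
\begin{equation}
T_{N,l}(H)=\frac{\widehat S_{N,l}(H)-f_l\cdot S_N(H)}{\sigma_{N,l}(H)},\quad l=1,2,
\end{equation}
where $\sigma^2_{N,l}(H)$ is the variance of the numerator under the model and the design jointly. With $\rho_1=R$ and $\rho_2=\tau(H)$, define
\begin{equation}
g_l(t)=-t+\min\{t,\rho_l\}\cdot\alpha+m(t)\cdot\beta\quad\text{and}\quad g_l^\star=\max_{1\leq t\leq R}g_l(t).
\end{equation}
The Wasserstein distance $d_W(X,X')$ is the supremum of $|\E h(X)-\E h(X')|$ over all $1$-Lipschitz maps $h$. The distance $d_1$ is the same supremum over maps with $\sup_x(|h(x)|+|h'(x)|)\leq1$, and hence $d_1\leq d_W$. The last assumption of \citet{mc24} concerns only sparse ego-centric sampling.

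\begin{enumerate}[label={(A.\arabic*)},start=5]
\item\label{a5} For each $t\in\{2,\ldots,R\}$, there are a set $A$ of $t$ vertices spanning $m(t)$ edges and a minimum vertex cover $D$ of $H$, such that one of $A$ and $D$ contains the other.
\end{enumerate}

\begin{theorem}[Speed of normal approximation]
\label{thm-main}
Let $Z\sim N(0,1)$ and $l\in\{1,2\}$. Assume \ref{a1}--\ref{a4}, and if $l=2$ and $\alpha>0$, assume also \ref{a5}. Then there are finite constants $b_l$ and $N_{0,l}$, depending only on $H$, the model and the sampling scheme, such that
\begin{equation}
d_1\left(T_{N,l}(H),Z\right)\leq d_W\left(T_{N,l}(H),Z\right)\leq b_l\cdot N^{g_l^\star/2},\quad\text{for all $N\geq N_{0,l}$.}
\label{main-bound}
\end{equation}
In particular, $T_{N,l}(H)$ converges in distribution to $Z$ whenever $g_l^\star<0$.
\end{theorem}

The bound on $d_1$ in \eqref{main-bound} is Theorem 3.1 of \citet{mc24}. Two extensions can be read off from our proof.

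\begin{rem}[The role of Assumption \ref{a5}]
The proof uses \ref{a5} at just one maximizer $t$ of $g_2$, and the required sets always exist at $t=1$ and $t=R$. Thus \eqref{main-bound} holds for {\it every} $H$ when $g_2$ is maximized at $1$ or at $R$. For example, a path on $R\geq5$ vertices violates \ref{a5}. But it has $m(t)=t-1$, so $g_2(t)-g_2(1)\leq(t-1)(\alpha+\beta-1)$, and the ego-centric bound $O(N^{-(1-\alpha)/2})$ holds whenever $\alpha+\beta\leq1$.
\end{rem}

\begin{rem}[Other population models]
Three features of the SBM are used: the edges are independent, their probabilities are $O(N^{-\beta})$, and these probabilities are at least a constant multiple of $N^{-\beta}$ within some set containing a positive fraction of the nodes. Hence \eqref{main-bound} also holds for a degree corrected SBM whose non-stochastic degree parameters stay bounded away from zero and infinity. An extension of this kind was suggested by \citet{mc24}.
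\end{rem}

\section*{Conclusion}

The normal approximation bound for sampled subgraph counts follows from a conditional first moment estimate and a one-sided variance estimate. The network formation approach enters these estimates only through monotonicity and the number $\rho_l$, which explains why the induced and ego-centric exponents have the same form. The Poisson based limit laws and the clustering coefficient results of \citet{mc24} are separate theorems and are not treated here.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{E.\arabic{equation}}
\setcounter{equation}{0}

Appendix A fixes the notation, and Appendix B deduces Theorem \ref{thm-main} from three lemmas. The two classical facts we quote are stated in Appendix C. The lemmas are proved in Appendix D.

\subsection*{Appendix A: Notation and definitions}

Fix $l$, and abbreviate $p=p_N$, $\rho=\rho_l$, $f=f_l$, $I_\sbb=I_{l,\sbb}$ and $\sigma=\sigma_{N,l}(H)$. Let $q=\max_{k,k'}\pi_{N,k,k'}\leq1$. We write $x_N\lesssim y_N$ if $x_N\leq Cy_N$ for all large $N$, with $C$ free of $N$, and $x_N\asymp y_N$ if this holds in both directions. In set operations, a vector $\sbb$ stands for the set of its entries.

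Call a set $D\subseteq[R]$ {\it revealing} if $D=[R]$ (for $l=1$), or if $D$ is a vertex cover of $H$ (for $l=2$). The smallest revealing sets have size $\rho$. Since $H$ has no isolated vertex, in both cases
\begin{equation}
I_\sbb=1\quad\Longleftrightarrow\quad\{a\in[R]:W_{s_a}=1\}\ \text{is revealing}.
\label{reveal}
\end{equation}
In particular, $I_\sbb$ is a non-decreasing function of the sampling indicators. Put
\[
X_\sbb=(I_\sbb-f)Y_\sbb,\quad\text{so that}\quad\E X_\sbb=0\quad\text{and}\quad T_{N,l}(H)=\sigma^{-1}\sum_\sbb X_\sbb.
\]
For $U\subseteq[N]$, let $\Fc_U$ be the sigma-field generated by the $W_i$ and $Y_{i,j}$ with $i,j\in U$. Then $X_\sbb$ is $\Fc_\sbb$-measurable, and disjoint sets of nodes have independent sigma-fields. Finally, let
\[
\mu_t=N^tp^{\min\{t,\rho\}}q^{m(t)}\quad(0\leq t\leq R),\qquad\mu=\mu_R=N^Rp^\rho q^T,\qquad\Phi=\min_{1\leq t\leq R}\mu_t.
\]
By \ref{a3} and \ref{a4}, $\mu_t\asymp N^{-g_l(t)}$ for $t\in[R]$, and so $\Phi\asymp N^{-g_l^\star}$.

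\subsection*{Appendix B: Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $t\in[R]$ maximize $g_l$, so that $\mu_t\asymp\Phi$. We choose a set $A$ of $t$ vertices spanning $m(t)$ edges and a revealing set $D$ of size $\rho$, and write $j=|A\cap D|$. We can achieve $j=\min\{t,\rho\}$ if $t=1$ (take $A\subseteq D$), if $l=1$ (as $D=[R]$), and if \ref{a5} holds. In the remaining case, $l=2$, $\alpha=0$ and $t\geq2$, we choose $A$ and $D$ arbitrarily. Then $j\geq1$, because $A$ spans an edge, and $p$ is constant. In every case $j\geq1$ and $p^{\min\{t,\rho\}-j}\asymp1$, so Lemma \ref{lem-var} gives $\sigma^2\gtrsim\mu^2/\Phi$. By Lemmas \ref{lem-cond} and \ref{lem-stein},
\[
d_W\left(T_{N,l}(H),Z\right)\leq\frac{5MQ^2}{\sigma^3}\lesssim\frac{\mu\cdot(\mu/\Phi)^2}{(\mu^2/\Phi)^{3/2}}=\Phi^{-1/2}\asymp N^{g_l^\star/2}.\qedhere
\]
\end{proof}

\subsection*{Appendix C: Results from other sources}
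\renewcommand{\thetheorem}{C.\arabic{theorem}}
\setcounter{theorem}{0}

\begin{theorem}[\citet{harris60}]
\label{thm-harris}
Two coordinatewise non-decreasing functions of finitely many i.i.d. Bernoulli variables have non-negative covariance.
\end{theorem}

\begin{theorem}[Lemma 2.4 in \citet{cgs11}]
\label{thm-stein}
For each $1$-Lipschitz map $h:\mathbb{R}\to\mathbb{R}$, there is a differentiable map $F$, with $2$-Lipschitz derivative, such that $F'(x)-xF(x)=h(x)-\E h(Z)$ for all $x$.
\end{theorem}

\subsection*{Appendix D: Supplementary lemmas}
\renewcommand{\thetheorem}{D.\arabic{theorem}}
\setcounter{theorem}{0}

\begin{lemma}[Conditional first moments]
\label{lem-cond}
Let $M=2^{R+1}\mu$ and $Q=(2R+1)^RM/\Phi$. For every $U\subseteq[N]$ with $|U|\leq2R$,
\[
\sum_\sbb\E|X_\sbb|\leq M\qquad\text{and}\qquad\sum_{\sbb:\,\sbb\cap U\neq\varnothing}\E\left(|X_\sbb|\mid\Fc_U\right)\leq Q.
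\]
\end{lemma}

\begin{proof}
Suppose that $|\sbb\cap U|=t$, where $0\leq t\leq R$, and put $r=\rho-\min\{t,\rho\}$. Let $J$ be the indicator that at least $r$ nodes of $\sbb\setminus U$ are sampled. A union bound gives $\E J\leq2^Rp^r$. By \eqref{reveal}, $I_\sbb=1$ requires at least $\rho$ sampled nodes in $\sbb$. Hence $I_\sbb\leq J$, and therefore $f\leq\E J$.

Let $Y'$ be the product $Y_\sbb$ with the factors $Y_{i,j}$, $i,j\in U$, deleted. At least $T-m(t)$ factors remain. Now $|X_\sbb|\leq(J+\E J)Y'$, and the right side is independent of $\Fc_U$. As $J$ and $Y'$ are also independent,
\begin{equation}
\E\left(|X_\sbb|\mid\Fc_U\right)\leq2^{R+1}p^rq^{T-m(t)}=\frac{M}{N^{R-t}\mu_t}.
\label{one-copy}
\end{equation}
Taking $U=\varnothing$ and summing over $\sbb$ gives the first bound, since $\mu_0=1$. For the second, at most $\binom Rt(2R)^tN^{R-t}$ vectors $\sbb$ have $|\sbb\cap U|=t$. Sum \eqref{one-copy} over these vectors and over $t\in[R]$, using $\mu_t\geq\Phi$.
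\end{proof}

\begin{lemma}[Lower bound on the variance]
\label{lem-var}
Let $A\subseteq[R]$ be a set of $t$ vertices spanning $m(t)$ edges, and let $D$ be a revealing set of size $\rho$. If $j=|A\cap D|\geq1$, then
\[
\sigma^2\gtrsim N^{2R-t}p^{2\rho-j}q^{2T-m(t)}=p^{\min\{t,\rho\}-j}\cdot\mu^2/\mu_t.
\]
\end{lemma}

\begin{proof}
The sample is independent of the network, so
\begin{equation}
\sigma^2=\sum_{\sbb,\ub\in[N]_R}\cov(I_\sbb,I_\ub)\cdot\E(Y_\sbb Y_\ub),
\label{var-sum}
\end{equation}
and every term is non-negative by Theorem \ref{thm-harris}. Fix a class $k$ with $c_{k,k}>0$. Keep only the pairs $(\sbb,\ub)$ that lie within this class, satisfy $s_a=u_a$ for all $a\in A$, and have no other node in common. Such a pair is a list of $2R-t$ distinct nodes of class $k$, so there are $\asymp N^{2R-t}$ of them by \ref{a2}. Its two copies of $H$ share exactly $m(t)$ edges, so $\E(Y_\sbb Y_\ub)=\pi_{N,k,k}^{2T-m(t)}\asymp q^{2T-m(t)}$. Since $1-p\asymp1$, it remains to show that each such pair satisfies
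\begin{equation}
\cov(I_\sbb,I_\ub)\geq p^{2\rho-j}(1-p)^{2R}.
\label{pivot}
\end{equation}

Pick $a_0\in A\cap D$, let $v=s_{a_0}=u_{a_0}$, and let $\mathcal{W}=(W_i:i\neq v)$. Then
\[
\cov(I_\sbb,I_\ub)=\E\left[\cov(I_\sbb,I_\ub\mid\mathcal{W})\right]+\cov\left(\E(I_\sbb\mid\mathcal{W}),\E(I_\ub\mid\mathcal{W})\right).
\]
By Theorem \ref{thm-harris}, the last term is non-negative, and so is the conditional covariance for each value of $\mathcal{W}$. Let $\mathcal{E}$ be the event that the sampled nodes of $(\sbb\cup\ub)\setminus\{v\}$ are exactly the $2\rho-j-1$ nodes in $\{s_a,u_a:a\in D\}\setminus\{v\}$. On $\mathcal{E}$, the set of sampled positions in either copy is $D$ if $W_v=1$, and $D\setminus\{a_0\}$ if $W_v=0$. The former set is revealing, and the latter is too small to be revealing. Thus $I_\sbb=I_\ub=W_v$ on $\mathcal{E}$, and the conditional covariance equals $p(1-p)$ there. Hence $\cov(I_\sbb,I_\ub)\geq p(1-p)\pr(\mathcal{E})$. As $\pr(\mathcal{E})\geq p^{2\rho-j-1}(1-p)^{2R-1}$, this proves \eqref{pivot}.
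\end{proof}

\begin{lemma}[Stein bound, after \citet{bkr89} and \citet{jlr00}]
\label{lem-stein}
Let $M$ and $Q$ be as in Lemma \ref{lem-cond}. If $\sigma>0$, then $d_W(T_{N,l}(H),Z)\leq5MQ^2/\sigma^3$.
\end{lemma}

\begin{proof}
After dividing $M$, $Q$ and every $X_\sbb$ by $\sigma$, we may assume that $S=\sum_\sbb X_\sbb$ has variance one. Let $S_U$ and $L_U$ be the sums of $X_\sbb$ and of $|X_\sbb|$, respectively, over all $\sbb$ that meet $U$. Then $|S_U|\leq L_U$, and $S-S_U$ is independent of $\Fc_U$. By Lemma \ref{lem-cond},
\begin{equation}
\E(|\eta|L_U)\leq Q\cdot\E|\eta|,\quad\text{if $|U|\leq2R$ and $\eta$ is $\Fc_U$-measurable.}
\label{peel}
\end{equation}
Take $h$ and $F$ as in Theorem \ref{thm-stein}. Independence gives $\E[X_\sbb F(S-S_\sbb)]=0$ and $\sum_\sbb\E(X_\sbb S_\sbb)=\E S^2=1$. Therefore, with $\ub$ running over the vectors that meet $\sbb$,
\begin{equation}
\E\left[SF(S)-F'(S)\right]=\sum_\sbb\E\left[X_\sbb\left\{F(S)-F(S-S_\sbb)-S_\sbb F'(S)\right\}\right]+\sum_\sbb\sum_\ub\cov\left(X_\sbb X_\ub,F'(S)\right).
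\label{stein-split}
\end{equation}
By Taylor's formula and \eqref{peel}, the term indexed by $\sbb$ in the first sum has absolute value at most
\[
\E\left(|X_\sbb|S_\sbb^2\right)\leq\sum_\ub\E\left(|X_\sbb X_\ub|L_{\sbb\cup\ub}\right)\leq Q\sum_\ub\E|X_\sbb X_\ub|.
\]
In the second sum, put $U=\sbb\cup\ub$ and $\eta=X_\sbb X_\ub-\E(X_\sbb X_\ub)$. Since $\eta$ is centered and independent of $S-S_U$, \eqref{peel} gives
\[
\left|\cov\left(X_\sbb X_\ub,F'(S)\right)\right|=\left|\E\left[\eta\left\{F'(S)-F'(S-S_U)\right\}\right]\right|\leq2\E(|\eta|L_U)\leq4Q\cdot\E|X_\sbb X_\ub|.
\]
Substituting both bounds in \eqref{stein-split} and applying \eqref{peel} once more,
\[
|\E h(S)-\E h(Z)|\leq5Q\sum_\sbb\E\left(|X_\sbb|L_\sbb\right)\leq5Q^2\sum_\sbb\E|X_\sbb|\leq5MQ^2.\qedhere
\]
\end{proof}

\end{document}
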